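# When Does Pseudo-Inverse Preconditioning Reduce Mutual Coherence?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pseudo-inverse preconditioning (PIP) replaces a sampling matrix by the projector onto its row space, with the aim of lowering its mutual coherence. We determine when it succeeds. For an $m\times n$ Gaussian matrix, PIP raises the coherence with probability at most $1/2$. Uniformly in $m$, this probability equals
$$\frac{1}{1+2F(a)e^{a^2/2}}+o(1),\qquad a=2\sqrt{(m/n)\log n},$$
where $F$ is the normal distribution function. Thus PIP helps reliably exactly when the sampling rate is much larger than $1/\log n$. For arbitrary matrices with unit columns, we prove a sharp bound on the coherence after PIP. We also show that PIP lowers the exact coherence threshold for $K$-sparse recovery by orthogonal least squares from $1/(2K-1)$ to $1/(K+\sqrt{(K-1)(n-K-1)})$.

**Index Terms**—Ghost imaging, compressive sensing, preconditioning, mutual coherence, orthogonal least squares (OLS).

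## I. Introduction

### A. Ghost Imaging via Sparsity Constraint

In ghost imaging via sparsity constraint, a $K$-sparse object $x\in\mathbb R^n$ is reconstructed from $m<n$ bucket measurements $y_0=\Psi x$. A common measure of the quality of $\Psi$ is its mutual coherence $\mu(\Psi)$, the largest absolute cosine between two columns. Since the optics fix $\Psi$, one tries to lower the coherence afterwards by multiplying the system by a preconditioner.

### B. Preconditioning

Elad [2] designed such multipliers iteratively. Sasmal *et al.* [3] studied which frames can be improved by an invertible map. Tong, Wang and Han [1] use the closed form
$$P=\Psi^T(\Psi\Psi^T)^{-1},\qquad \Phi=P\Psi,$$
which they call PIP. In their simulations it lowers the average coherence of Gaussian matrices. Their guarantee, which follows work of Chen *et al.* [4], [5], is
$$\Pr\{\mu(\Phi)>t\}\le 3n^2e^{-mt^2/72}.\tag{1}$$
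It is derived from an inequality $\mu(\Phi)\le(\nu+\mu(\Psi))/(1+\nu\mu(\Psi))$ with $\nu\in[0,1)$. The right-hand side is never below $\mu(\Psi)$, so this route cannot show an improvement.

Jia and Rohe [6] analyzed the same transformation for the Lasso, and Wauthier *et al.* [7] showed that such preconditioners can be fragile there. The limit law of $\mu(\Psi)$ alone is known [8], [9]. To our knowledge, the following question has not been addressed: *for the matrix actually in hand, how likely is PIP to lower the coherence, and how much harm can it do?* Our answer has three parts.

i) **Every dimension:** For Gaussian matrices, each angle after PIP is exactly the conditional mean of the angle before it. Moreover, PIP helps with probability at least $1/2$.

ii) **Sharp asymptotics:** At sampling rates far below $1/\log n$, the outcome is asymptotically a fair coin toss. We find the transition curve at rates of order $1/\log n$, and the asymptotic failure probability, with its constant, at fixed rates.

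iii) **Worst case:** We bound $\mu(\Phi)$ sharply in terms of $\mu(\Psi)$ and $n$. A coherence of $1/\sqrt n$ can become about $1/2$.

### C. Reconstruction Methods

The PmOLS algorithm of [1] applies PIP and then selects $s$ columns per iteration. For $s=1$ it is OLS run on $\Phi$. Without preconditioning, OLS recovers all $K$-sparse signals under the sharp condition $\mu(\Psi)<1/(2K-1)$ [10], [11]. We show that PIP can destroy this guarantee, and we find the exact condition that replaces it.

### D. Organization

Section II collects notation and lemmas. Section III states the results, Section IV discusses them, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries

### A. Notations and Definitions

Let $\rho_{ij}(A)$ be the cosine between columns $i$ and $j$ of $A$, so that $\mu(A)=\max_{i<j}|\rho_{ij}(A)|$. We abbreviate $\rho_{ij}=\rho_{ij}(\Psi)$ and $\tilde\rho_{ij}=\rho_{ij}(\Phi)$. There are $N=\binom n2$ pairs $e=\{i,j\}$.

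The matrix $\Phi=\Psi^\dagger\Psi$ is an orthogonal projector, so it is the Gram matrix of its own columns $\phi_i$. Its principal submatrix on $S$ is $\Phi_{SS}$.

A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries; the scale does not affect coherence. We write $F$ for the standard normal distribution function, $\bar F=1-F$, and $\chi_k$ for a chi variable with $k$ degrees of freedom. A probability is *negligible* if it is $O(n^{-c})$ for every $c$.

### B. Lemmas

**Lemma 1** (Classical distributions [12], [13]).

(a) A coordinate $\omega$ of a uniform unit vector in $\mathbb R^m$, $m\ge2$, has density proportional to $(1-t^2)^{(m-3)/2}$, and $\Pr\{|\omega|>t\}\le2e^{-mt^2/2}$.

(b) Let $r$ be the correlation of a $2\times2$ Wishart matrix with $n$ degrees of freedom and population correlation $\rho$. Then, with independent variables and $\xi\sim\mathcal N(0,1)$,
$$\frac r{\sqrt{1-r^2}}\overset d=\frac{\vartheta\chi_n+\xi}{\chi_{n-1}},\qquad\vartheta=\frac\rho{\sqrt{1-\rho^2}}.$$

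(c) Let $W$ be a standard $m\times m$ Wishart matrix with $\nu\ge m$ degrees of freedom, and let $u$ be a fixed unit vector. Write $W^{-1}u=\sigma(u+\beta u')$, where $\beta\ge0$ and $u'\perp u$ is a unit vector. Then $1/\sigma\sim\chi^2_{\nu-m+1}$ and $\beta^2\sim\chi^2_{m-1}/\chi^2_{\nu-m+2}$.

**Lemma 2** (Coherence of a Gaussian matrix). Let $\Psi$ be Gaussian with $2\le m<n$, and put $u=N\Pr\{|\rho_{12}|>t\}$. Then
$$\Pr\{\mu(\Psi)\le t\}\le e^{-\min\{u/2,\,n/24\}},\qquad\big|\Pr\{\mu(\Psi)\le t\}-e^{-u}\big|\le\frac{8u^2}{n-1}.$$

*Proof:* Each event $\{|\rho_e|>t\}$ has probability $p=u/N$. Joining pairs that share a column gives a dependency graph. Two adjacent events are independent, as one sees by conditioning on the shared column. Hence the joint probabilities over the edges sum to $\Delta=N(n-2)p^2$, and the probabilities of the neighbors of one event sum to $\Delta'=2(n-2)p$.

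By Suen's inequality [14, Thm. 3], the probability that no event occurs is at most $\exp(-\min\{u^2/(8\Delta),\,u/(6\Delta'),\,u/2\})$. By the Chen–Stein bound [15, Thm. 1], used as in [8], it differs from $e^{-u}$ by at most $u(\Delta'+p)+2\Delta$. Substitution gives both claims. ∎

**Lemma 3** (Blocks of the projector). Let $\Psi$ have unit columns and coherence at most $\mu$. If $|S|=k<n$ and $(k-1)\mu<1$, then $\Phi_{SS}=(I+BB^T)^{-1}$ for a matrix $B$ whose rows satisfy
$$\|b_i\|_2^2\le\tau_k:=\frac{(n-k)\mu^2}{(1-(k-1)\mu)^2}.$$

*Proof:* Put $G=\Psi^T\Psi$ and $E=G_{SS}^{-1}G_{SS^c}$. Diagonal dominance gives $|E_{il}|\le\mu/(1-(k-1)\mu)$. Every $z\in\ker\Psi$ satisfies $z_S=-Ez_{S^c}$.

Let the columns of $U$ be an orthonormal basis of $\{z_{S^c}:z\in\ker\Psi\}$, and set $B=EU$. The row bound follows. The columns of $\binom{-B}{U}$ form a basis of $\ker\Psi$ with Gram matrix $I+B^TB$. Therefore $\Phi_{SS}=I-B(I+B^TB)^{-1}B^T=(I+BB^T)^{-1}$. ∎

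## III. The Effect of the PIP Method

### A. Comparison in Every Dimension

Call a preconditioner $R$ *Gram-based* if $R^TR$ is a positive definite, measurable function of $\Psi\Psi^T$. Examples are $R=I$, row normalization, and the modified PIP $\Psi^T(\Psi\Psi^T+\lambda I)^{-1}$ of [1].

**Theorem 1.** Let $2\le m<n$. Let $\Psi$ be a random $m\times n$ matrix of rank $m$ whose law is invariant under right multiplication by orthogonal matrices. For every Gram-based $R$, almost surely,
$$\mathbb E[\arcsin\rho_{ij}(R\Psi)\mid\Phi]=\arcsin\rho_{ij}(\Phi)\quad\text{for all }i\ne j,\tag{2}$$
$$\Pr\{\mu(R\Psi)\ge\mu(\Phi)\mid\Phi\}\ge\tfrac12.\tag{3}$$

*Proof:* See Appendix A. ∎

For Gaussian $\Psi$ and $R=I$, identity (2) reduces, after conditioning, to Harley's theorem that the arcsine of a sample correlation is unbiased [16]. By Jensen's inequality,
$$\mathbb Ef(\arcsin\mu(\Phi))\le\mathbb Ef(\arcsin\mu(R\Psi))$$
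for every increasing convex $f$. In particular, among Gram-based preconditioners, PIP maximizes the expected smallest angle between the lines spanned by the columns.

For Gaussian $\Psi$, (3) and Lemma 1(a) give
$$\Pr\{\mu(\Phi)>t\}\le2\Pr\{\mu(\Psi)>t\}\le2n^2e^{-mt^2/2}.$$
This improves the exponent in (1) by a factor of 36. It also avoids a gap in [1, App. C], where a lower bound on the smallest singular value is squared although it is negative for the chosen parameter.

### B. The Probability That PIP Raises the Coherence

For Gaussian $\Psi$, define
$$q=\Pr\{\mu(\Phi)>\mu(\Psi)\},\qquad\delta=\frac mn,\qquad\kappa=\frac1{1-\delta},\qquad a=2\sqrt{\delta\log n}.$$
Theorem 1 gives $q\le1/2$. Our main result determines $q$ asymptotically.

**Theorem 2.** Fix $\epsilon>0$. As $n\to\infty$, uniformly in $2\le m\le(1-\epsilon)n$,
$$\frac q{1-q}=(1+o(1))\,\frac{\Gamma(1+\kappa)}{2\sqrt\kappa\,F(a)}\left(\frac{\sqrt{8\pi\log n}}{n^2}\right)^{\kappa-1}.\tag{4}$$
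Moreover, uniformly in $2\le m<n$,
$$q=\frac1{1+2F(a)e^{a^2/2}}+o(1).\tag{5}$$

*Proof:* See Appendix B. ∎

Thus $q\to0$ if and only if $(m/n)\log n\to\infty$, and $q\to1/2$ if and only if $(m/n)\log n\to0$. The constant in (3) is therefore optimal. At a fixed sampling rate, failure is only polynomially rare: $q=n^{-2m/(n-m)+o(1)}$.

### C. The Worst Case

**Theorem 3.** Let $\Psi$ have $n\ge4$ unit columns and coherence $\mu<1$. Then
$$\mu(\Phi)\le\frac{(n-2)\mu^2}{(1-\mu)^2+(n-2)\mu^2}.\tag{6}$$
For every $n\ge4$ and every $\mu\in[\frac1{n-1},\frac13]$, some matrix attains equality.

*Proof:* See Appendix C. ∎

When $\mu<1/(n-1)$, the columns are independent and $\Phi=I$. So Theorem 3 gives the exact worst case for all $\mu\le1/3$.

### D. Exact Recovery via Preconditioned OLS

Preconditioned OLS runs at most $K$ iterations on $y=\Phi x$, stopping if the residual vanishes. Given the selected set, it projects $y$ and the remaining columns onto the orthogonal complement of the selected columns. This gives a residual $r$ and vectors $\bar\phi_i$. It then selects an index maximizing the score $|\langle\bar\phi_i,r\rangle|/\|\bar\phi_i\|_2$.

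**Theorem 4.** Let $K\ge2$ and $n>2K$, and let $\Psi$ have $n$ unit columns. Preconditioned OLS recovers every $K$-sparse vector if
$$\mu(\Psi)<\mu_*:=\frac1{K+\sqrt{(K-1)(n-K-1)}}.\tag{7}$$
The threshold is exact. There is a matrix of coherence $\mu_*$ and a $K$-sparse signal for which a wrong index ties with all correct ones in the first iteration. At every slightly larger coherence, there is an example in which the wrong index beats them and recovery fails.

*Proof:* See Appendix D. ∎

For $K=2$, this gives matrices on which plain OLS recovers every signal of sparsity up to about $\sqrt n/2$, while preconditioned OLS fails on a $2$-sparse signal.

## IV. Discussion

### A. Why the Rate $1/\log n$?

The following heuristic summarizes Appendix B. PIP shrinks a scaled correlation $\sqrt m\rho_{ij}$ by the factor $1-\delta$ and adds noise of variance $\delta(1-\delta)$. The largest scaled correlation is about $2\sqrt{\log n}$. For small $\delta$, its shrinkage $2\delta\sqrt{\log n}$ is therefore about $a$ standard deviations of the noise.

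When $a$ is bounded, other pairs can also overtake the original maximizer. This is the scaling found by Hüsler and Reiss [17] for maxima of independent, strongly correlated normal pairs.

### B. Do Bad Matrices Need Many Rows?

They do not. Appendix C also attains equality in (6) with $O(\mu^{-2}\log n)$ rows whenever $3/(n-3)\le\mu\le1/8$. Hence, if $\log n\ll m<n$, there are matrices with at most $m$ rows and $\mu(\Psi)=O(\sqrt{\log n/m})$ for which $\mu(\Phi)\to1$. Coherence of the Gaussian order is thus not enough to make PIP safe.

## V. Conclusion

For Gaussian matrices, PIP is the best Gram-based preconditioner in the sense of Theorem 1. It improves an individual matrix reliably only at sampling rates much larger than $1/\log n$. For general matrices, Theorems 3 and 4 give its exact worst-case cost.

Two questions remain open. When $m/n\to1$, we prove $q\to0$ but do not find the rate. We also do not determine the analogue of (7) for PmOLS with $s\ge2$.

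## Appendix A: Proof of Theorem 1

Put $W=\Psi\Psi^T$ and $V=W^{-1/2}\Psi$, so that $\Phi=V^TV$. By invariance, $V$ is uniform among matrices with orthonormal rows and is independent of $W$. We may therefore replace $V$ by $OV$, where $O$ is an independent Haar orthogonal $m\times m$ matrix. This leaves $\Phi$ unchanged. The Gram matrix of $R\Psi$ becomes
$$V^TO^THOV,\qquad H=W^{1/2}R^TRW^{1/2}.$$
Condition on $V$ and $W$. Almost surely, no two columns $v_i$ of $V$ are parallel.

For any rotation-invariant, nonzero random vector $\xi$, Sheppard's formula states that
$$\mathbb E[\operatorname{sgn}\langle\xi,u\rangle\operatorname{sgn}\langle\xi,v\rangle]=\frac2\pi\arcsin\frac{\langle u,v\rangle}{\|u\|_2\|v\|_2}.$$
Apply it to $H^{1/2}Ov_i$ and $H^{1/2}Ov_j$ with an independent Gaussian $\xi$, and average over $O$. Since $O^TH^{1/2}\xi$ is rotation invariant, a second application gives (2).

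For (3), take a pair attaining $\mu(\Phi)$. After normalization and a sign change, it consists of unit vectors $u,v$ with $\langle u,v\rangle=c=\mu(\Phi)$. Work in an orthonormal basis of their plane, and let $H_2$ be the restriction of the form $O^THO$ to it. The corresponding cosine $r$ in $R\Psi$ satisfies
$$\frac r{\sqrt{1-r^2}}=\frac{u^TH_2v}{\sqrt{\det H_2}\sqrt{1-c^2}}.$$
A quarter turn of the plane preserves the law of $H_2$ and maps it to $(\operatorname{tr}H_2)I-H_2$, which has the same determinant. The two resulting values of $r/\sqrt{1-r^2}$ have average
$$\frac{\operatorname{tr}H_2}{2\sqrt{\det H_2}}\cdot\frac c{\sqrt{1-c^2}}\ge\frac c{\sqrt{1-c^2}}.$$
At least one of the two therefore has $r\ge c$, which proves (3). ∎

## Appendix B: Proof of Theorem 2

### A. Main Idea

We ask whether the largest of the $2N$ numbers $|\rho_e|,|\tilde\rho_e|$ belongs to $\Psi$ or to $\Phi$. At low rates, one pair maximizes both families. At higher rates, we separate a candidate pair from its competitors by deleting one of its columns.

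It suffices to treat arbitrary sequences $m=m(n)$, and we may pass to subsequences. By the decomposition $\Psi=W^{1/2}V$, given $\Phi$, the Gram matrix of a pair $S$ of columns of $\Psi$ is Wishart with $n$ degrees of freedom and scale $\Phi_{SS}$. Lemma 1(b) gives, conditionally on $\Phi$,
$$\frac{\rho_e}{\sqrt{1-\rho_e^2}}\overset d=\frac{\vartheta_e\chi_n+\xi}{\chi_{n-1}},\qquad\vartheta_e=\frac{\tilde\rho_e}{\sqrt{1-\tilde\rho_e^2}}.\tag{8}$$
In particular, $\mu(\Phi)\ne\mu(\Psi)$ almost surely.

### B. The Case $m\le n^{3/4}$

Here the right-hand side of (4) tends to $1$, so we must show that $q\to1/2$.

Put $\zeta_e=\operatorname{artanh}\rho_e$ and $\tilde\zeta_e=\operatorname{artanh}\tilde\rho_e$. By (8) and Gaussian concentration, outside an event of negligible probability,
$$|\sinh\zeta_e-\sinh\tilde\zeta_e|\le Cn^{-1/2}\log n\,\cosh\tilde\zeta_e\quad\text{for all }e.$$
Since $\cosh$ changes by a bounded factor on unit intervals, this gives $|\zeta_e-\tilde\zeta_e|\le\eta:=n^{-1/2}\log^2n$.

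The variables $z_e=|\zeta_e|$ are pairwise independent, with decreasing density $f(z)\propto(\cosh z)^{-(m-1)}$. Fix $u\ge1$ and choose $z_0$ with $N\Pr\{z_e>z_0\}=u$. Lemma 1(a) gives $m\tanh z_0\le C\sqrt{m\log n}$. Since $(-\log f)''\le m$,
$$\frac uN\ge f(z_0)\int_0^\infty e^{-mv\tanh z_0-mv^2/2}\,dv\ge\frac{c\,f(z_0)}{\sqrt{m\log n}}.$$
Hence $\eta Nf(z_0)\to0$.

Suppose the two largest $z_e$ are within $2\eta$ of each other. Then one of the following occurs:

- all $z_e$ are at most $z_0$;
- some $z_e$ lies in $(z_0,z_0+2\eta]$;
- two distinct pairs satisfy $z_0<z_e\le z_{e'}\le z_e+2\eta$.

By Lemma 2, for large $n$ the total probability is at most $e^{-u/2}+2\eta Nf(z_0)(1+u)$. Let $n\to\infty$ and then $u\to\infty$. With probability $1-o(1)$, the pair $e^*$ attaining $\mu(\Phi)$ also attains $\mu(\Psi)$.

The pair $e^*$ is determined by $\Phi$. With $\vartheta=|\vartheta_{e^*}|$, formula (8) yields
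$$q=\Pr\{\vartheta(\chi_n-\chi_{n-1})+\xi<0\}-\Pr\{\vartheta(\chi_n+\chi_{n-1})+\xi\le0\}+o(1).$$
The total variation distance between $\chi_n$ and $\chi_{n-1}$ tends to zero, so the first term tends to $1/2$ by symmetry. The Welch bound gives $\vartheta^2\ge(n-m)/(m(n-1))$. Thus $\vartheta\sqrt n\to\infty$, and the second term tends to zero.

### C. Gaussian Approximation

In Parts C–E, assume $n^{3/4}\le m\le(1-\epsilon)n$. Write $O_*(r)$ for a variable bounded by $r\log^Cn$ outside an event of negligible probability. Put $X_e=\sqrt m\rho_e$ and $Y_e=\sqrt m\tilde\rho_e$.

**Claim.** For $i\ne j$, there are independent standard normals $g,g'$, jointly independent of the columns other than $j$, such that
$$X_{ij}=g+O_*(m^{-1/2}),\qquad Y_{ij}=h+O_*(m^{-1/2}),\tag{9}$$
where $h=(1-\delta)g+\sqrt{\delta(1-\delta)}\,g'$. Moreover, deleting column $j$ and recomputing PIP changes each remaining $Y_e$ by $O_*(m^{-1/2})$.

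To prove this, put $S=\{i,j\}$, $W_0=\sum_{l\notin S}\psi_l\psi_l^T$ and $A=\Psi_S^TW_0^{-1}\Psi_S$. The Woodbury identity gives
$$\Phi_{SS}=A(I+A)^{-1}=\frac{A+(\det A)I}{\det(I+A)}.\tag{10}$$
Apply Lemma 1(c) to $W_0$ and $u=\psi_i/\|\psi_i\|_2$. Define $g=\langle u,\psi_j\rangle$ and $g'=\langle u',\psi_j\rangle$. These have the stated independence, and
$$X_{ij}=\frac{\sqrt m\,g}{\|\psi_j\|_2},\qquad A_{ij}=\|\psi_i\|_2\,\sigma(g+\beta g').$$

Let $d=n-m$. Chi-square concentration gives the following, each with relative error $O_*(m^{-1/2})$:
$$\|\psi_i\|_2^2,\ \|\psi_j\|_2^2\approx m,\qquad\sigma\approx\frac1d,\qquad\beta^2,\ A_{ii},\ A_{jj}\approx\frac md,\qquad\det A\approx\frac{m^2}{d^2}.$$
Substitution in (10) gives $Y_{ij}=\frac dn(g+\sqrt{m/d}\,g')+O_*(m^{-1/2})$, which is (9). It also gives $\Phi_{ii}=\delta(1+O_*(m^{-1/2}))$ and $\Phi_{ij}=O_*(\delta/\sqrt m)$.

By the Sherman–Morrison formula, deleting column $j$ changes $\Phi_{kl}$ by $\Phi_{kj}\Phi_{jl}/(1-\Phi_{jj})=O_*(\delta^2/m)$. This proves the claim.

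### D. Locating the Largest Correlation

Now set $\eta=n^{-1/3}$. Outside an event of negligible probability, all errors in the claim are at most $\eta/2$. Also $\eta/\sqrt\delta\to0$. Define
$$\Lambda(t)=2N\bar F(t),\qquad w_n=\left(\sqrt{8\pi\log n}/n^2\right)^{\kappa-1}.$$
Since $w_n\ge n^{-2/\epsilon}$, negligible probabilities remain $o(w_n)$ after multiplication by any power of $n$.

Choose $t_\pm$ with $\Lambda(t_-)=\log^2n$ and $\Lambda(t_+)=1/\log n$. Both are asymptotic to $2\sqrt{\log n}$. Since $h$ has variance $1/\kappa$, the Mills ratio and (9) give, uniformly on $[t_-,t_+]$,
$$N\Pr\{|X_e|>t\}\sim\Lambda(t),\qquad N\Pr\{|h|>t\}\sim\frac{w_n}{\sqrt\kappa}\Lambda(t)^\kappa.\tag{11}$$
Shifting $t$ by $O(\eta)$ does not affect these relations.

Put $Z_e=\max\{|X_e|,|Y_e|\}$. Let $\Psi'$ be $\Psi$ without column $n$, and let $M'$ be the value of $\max_eZ_e$ computed from $\Psi'$. Since $M'\ge\sqrt m\,\mu(\Psi')$, Lemma 2 and (11) give, for large $n$,
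$$\Pr\{\Lambda(M')\ge v\}\le e^{-v/3},\qquad1\le v\le\log^2n.\tag{12}$$
In particular, $M'<t_-$ has negligible probability.

Take $(g,h)$ from the claim with $(i,j)=(1,n)$. This pair is independent of $M'$. Define
$$I_\pm(t)=N\Pr\{|h|>\max(|g|,t)\pm\eta\},$$
and define $J_\pm(t)$ by exchanging $g$ and $h$. We show that
$$\mathbb EI_+(M')-o(w_n)\le q\le\mathbb EI_-(M')+o(w_n),\tag{13}$$
$$\mathbb EJ_+(M')-o(1)\le1-q\le\mathbb EJ_-(M')+o(1).\tag{14}$$

If PIP raises the coherence, some $|Y_e|$ is the largest of all $2N$ numbers. A union bound, exchangeability and the claim give the upper bound in (13).

For the lower bound, consider the $N$ disjoint events that a given $|Y_e|$ is strictly the largest. Suppose that $|h|>\max(|g|,M')+\eta$ and $M'\ge t_-$. Up to negligible probability, $|Y_{1n}|$ is then strictly the largest unless
$$Z_{in}\ge|Y_{1n}|\ge t_-\quad\text{for some }1<i<n.$$
To bound this exception, apply the claim again with column $1$ deleted. It approximates $Z_{in}$ by a function of columns $2,\dots,n$, and $Y_{1n}$ by a copy of $h$ independent of those columns. The total loss is therefore, up to negligible terms, at most
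$$Nn\Pr\{|h|>t_--\eta\}\cdot4\bar F(t_--2\eta)=O\!\left(\frac{w_n\log^{2\kappa+2}n}{n}\right)=o(w_n).$$
This proves (13). Exchanging $X$ and $Y$ proves (14), with loss $O(n^{-1}\log^4n)$.

### E. Evaluating the Two Probabilities

The difference $g-h$ is independent of $h$ and has variance $\delta$. Given any value of $h$ with $|h|\ge t_--\eta$, the event $|h|>|g|\pm\eta$ thus has probability $1/2+o(1)$.

Given $|g|=v\sim2\sqrt{\log n}$, the event $|g|>|h|\pm\eta$ has probability
$$F(v\sqrt{\kappa\delta})+o(1)=F(a)+o(1).$$
The equality holds because, along subsequences, either $\kappa\to1$ or $a\to\infty$. For $t\in[t_-,t_+]$, conditioning on $|g|>t\pm\eta$ gives $|g|\le t+1$ with probability $1-o(1)$.

Combine these facts with (11), and use monotonicity for $t>t_+$. Uniformly in $t\ge t_-$,
$$I_\pm(t)=\frac{w_n}{2\sqrt\kappa}\big[(1+o(1))\Lambda(t)^\kappa+o(1)\big],\qquad J_\pm(t)=(1+o(1))F(a)\Lambda(t)+o(1).$$
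Put $\Lambda_*=\Lambda(M')\mathbf 1\{M'\ge t_-\}$. By (12), each of its moments is bounded uniformly in $n$. Hence (13) and (14) give
$$q=\frac{w_n}{2\sqrt\kappa}\big(\mathbb E\Lambda_*^\kappa+o(1)\big),\qquad1-q=F(a)\big(\mathbb E\Lambda_*+o(1)\big).\tag{15}$$
Since $q\le1/2$, the mean $\mathbb E\Lambda_*$ is bounded away from zero. Two cases remain.

i) If $\kappa\to1$, the moment bounds give $\mathbb E\Lambda_*^\kappa/\mathbb E\Lambda_*\to1=\Gamma(2)$.

ii) If $\kappa\to\kappa_0>1$, then (9), (11) and a union bound give $\max_e|Y_e|<t_--\eta$ with probability $1-o(1)$. Thus $M'=\sqrt m\,\mu(\Psi')$ with probability $1-o(1)$. By Lemma 2 and (11), $\Lambda_*$ converges in law to a standard exponential variable. The moment bounds give $\mathbb E\Lambda_*^\kappa/\mathbb E\Lambda_*\to\Gamma(1+\kappa_0)$.

In both cases, (15) proves (4).

### F. High Rates and the Uniform Formula

Let $m\ge0.9n$. The law of $\Phi$ is invariant under orthogonal conjugation, and $\sum_{j\ne i}\Phi_{ij}^2=\Phi_{ii}(1-\Phi_{ii})$. Consequently,
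$$\tilde\rho_{ij}^2=\omega_{ij}^2\,\frac{1-\Phi_{ii}}{\Phi_{jj}},$$
where $\omega_{ij}$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$.

Each $\Phi_{ii}$ has the law of $\chi_m^2/(\chi_m^2+\chi_{n-m}^2)$, so all of them exceed $0.8$ with probability $1-o(1)$. Lemma 1(a) then gives $\mu(\Phi)\le1.5\sqrt{\log n/n}$ with probability $1-o(1)$. At this level, the parameter $u$ in Lemma 2 tends to infinity, because the first relation in (9) needs no upper bound on $m$. Hence $q\to0$.

Finally, if $a$ stays bounded, then $\kappa\to1$ and $w_n\sim e^{-a^2/2}$, so (4) gives (5). If $a\to\infty$, both $q$ and the fraction in (5) tend to zero. ∎

## Appendix C: Proof of Theorem 3

### A. Upper Bound

Inverting a $2\times2$ positive definite matrix changes only the sign of its correlation. Lemma 3 with $S=\{i,j\}$ therefore gives
$$|\tilde\rho_{ij}|=\frac{|\langle b_i,b_j\rangle|}{\sqrt{(1+\|b_i\|_2^2)(1+\|b_j\|_2^2)}}\le\frac{\tau_2}{1+\tau_2},$$
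which is (6).

### B. Extremal Matrices

We describe a family that also serves for Theorem 4. Let $k\ge2$, $L=n-k\ge2$ and $(k-1)\mu<1$, and suppose that
$$\gamma^2:=\frac{k\mu^2}{1-(k-1)\mu}\le1.$$
Take $k$ unit columns, indexed by $S$, with mutual inner products $-\mu$. Let $w$ be the unit vector along their sum. Choose unit vectors $f_1,\dots,f_L$ orthogonal to these columns, with $\sum_lf_l=0$. The remaining columns are
$$-\gamma w+\sqrt{1-\gamma^2}\,f_l,\qquad1\le l\le L.$$

Each has inner product $-\mu$ with every column in $S$. In Lemma 3, all entries of $E$ thus equal $-\mu/(1-(k-1)\mu)$. The sum of the last $L$ columns lies in the span of the first $k$, so $\mathbf 1$ lies in the range of $U$. Hence $BB^T=EE^T$, and
$$\Phi_{SS}=(I+\tau_k\mathbf 1\mathbf 1^T)^{-1}.\tag{16}$$

Let the $f_l$ form a regular simplex. The last $L$ columns then have mutual inner products $(L\gamma^2-1)/(L-1)$. So the construction exists and has coherence $\mu$ whenever
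$$1-(L-1)\mu\le L\gamma^2\le1+(L-1)\mu.\tag{17}$$
The left inequality is equivalent to $\mu\ge1/(n-1)$. For $k=2$ and $\mu\le1/3$, the right one follows from $\gamma^2\le\mu$. By (16), equality holds in (6). ∎

To use fewer rows, suppose $3/(L-1)\le\mu\le1/(4k)$, so that $\gamma^2\le\mu/3$. Draw $r=\lceil18\mu^{-2}\log(2n)\rceil$ independent uniform frequencies $\nu_t\in\{1,\dots,L-1\}$, and put
$$f_l=r^{-1/2}\big(\cos(2\pi\nu_tl/L),\ \sin(2\pi\nu_tl/L)\big)_{t\le r}.$$
These vectors sum to zero. Their mutual inner products have mean $-1/(L-1)$ and depend only on $l-l'$ modulo $L$. By Hoeffding's inequality, with positive probability all are within $\mu/3$ of this mean. The resulting matrix has $k+2r$ rows, has coherence $\mu$, and satisfies (16).

## Appendix D: Proof of Theorem 4

### A. Sufficiency

We verify an exact recovery condition in the style of [10], [11] at each iteration. Let $T=\operatorname{supp}x$. The case $|T|=1$ is immediate, since no two columns of $\Phi$ are parallel. As $\mu_*$ decreases in $K$ for $K\le n/2$, we may assume $|T|=K\ge2$. Condition (7) implies $K\mu(\Psi)<1$ and
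$$\tau:=\tau_{K+1}<\frac1{K-1}.$$

Suppose only correct indices have been selected. Let $T'\ne\emptyset$ be the unselected part of $T$, and fix $j\notin T$. The Gram matrix $D$ of $\{\bar\phi_i:i\in T'\cup\{j\}\}$ is a Schur complement in $\Phi_{SS}$, where $S=T\cup\{j\}$. Its inverse is a principal submatrix of $\Phi_{SS}^{-1}$. By Lemma 3,
$$H:=D^{-1}=I+BB^T,\qquad\|b_i\|_2^2\le\tau,$$
where $B$ now keeps only the rows in $T'\cup\{j\}$.

The residual is a nonzero vector in the span of $\{\bar\phi_i:i\in T'\}$. The projection of $\bar\phi_j$ onto this span is $-\sum_{i\in T'}H_{ij}\bar\phi_i/H_{jj}$. Hence the score of $j$ is at most $\theta$ times the best correct score, where
$$\theta=\frac{\sum_{i\in T'}|H_{ij}|\sqrt{D_{ii}}}{H_{jj}\sqrt{D_{jj}}}.$$
It suffices to prove $\theta<1$, and we may assume $b_j\neq0$.

Put $t=\|b_j\|_2^2\le\tau$ and $v=t^{-1}\sum_{i\in T'}\langle b_i,b_j\rangle^2\le K\tau$. For $i\in T'$, the Cauchy–Schwarz inequality gives
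$$D_{ii}=1-b_i^T(I+B^TB)^{-1}b_i\le1-\frac{\langle b_i,b_j\rangle^2}{t(1+t+v)}.$$
Since $\|H_{T'T'}\|_2\le1+K\tau$, we also have
$$\frac1{D_{jj}}=H_{jj}-H_{jT'}H_{T'T'}^{-1}H_{T'j}\le1+t-\frac{tv}{1+K\tau}.$$
Applying Cauchy–Schwarz to the sum in $\theta$ yields
$$\theta^2\le Q(t,v):=\frac{tv}{(1+t)^2}\left(K-\frac v{1+t+v}\right)\left(1+t-\frac{tv}{1+K\tau}\right).$$

Each of the three factors increases with $t\le\tau<1$. For $0<v\le K\tau$, differentiation gives
$$v\,\partial_v\log Q(\tau,v)\ge1-\frac1{4(K-1)}-\frac{K\tau^2}{1+(K+1)\tau}\ge1-\frac3{4(K-1)}>0.$$
Therefore
$$\theta^2\le Q(\tau,K\tau)=\left(\frac{K\tau}{1+\tau}\right)^2<1.$$
Every iteration selects a correct index. Since $\Phi_{TT}$ is invertible, the final least-squares step returns $x$.

### B. Sharpness

Use the simplex construction of Appendix C with $k=K+1$ and $\mu=\mu_*$. Put $\alpha=\sqrt{K-1}$ and $\beta=\sqrt L$, so that $\beta>\alpha\ge1$ and $1/\mu_*=K+\alpha\beta$.

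The left inequality in (17) is strict because $n-1=K+\beta^2>1/\mu_*$. After division by $\mu_*$, the right inequality reads
$$\alpha\beta+2\beta/\alpha\le\alpha^2+\alpha\beta+\beta^2.$$
It is strict because $\alpha^2+\beta^2>2\alpha\beta\ge2\beta/\alpha$. The construction is thus valid at $\mu_*$ and at all slightly larger values.

By (16),
$$\Phi_{SS}=I-c\,\mathbf 1\mathbf 1^T,\qquad c=\frac{\tau}{1+(K+1)\tau}.$$
Fix $j\in S$ and let $x$ be the indicator of $T=S\setminus\{j\}$. The columns indexed by $S$ have equal norms. Their absolute correlations with $y=\Phi x$ are $1-Kc$ on $T$ and $Kc$ at $j$.

At $\mu=\mu_*$ we have $c=1/(2K)$, so the scores tie. For larger $\mu$ we have $c>1/(2K)$, so the first selected index is wrong. The remaining $K-1$ iterations cannot select all of $T$. ∎
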